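# Tight Approximation Limits for Static Service Chain Forwarding and Offloading with FIFO and Priority Queueing Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tasks of a service chain change packet sizes, so one link may serve packets of very different lengths. Zhang and Yeh solved service chain forwarding and offloading globally when each link or processor cost is a convex function of its total load. Such costs describe delay under processor sharing, but not under first-in-first-out (FIFO) or priority service. We determine how much of the optimality guarantee can be retained for these two disciplines. We consider static strategies in directed networks, in the flow-level model where each queue has Poisson input and exponential packet sizes whose means differ by a factor of at most $R$. Let $K(x)=(1+x)^2/(4x)$. Under FIFO, the Zhang–Yeh strategy has worst-case approximation ratio exactly $K(R)$. Under preemptive priority to the shorter stages, its ratio is exactly $R$, and a different convex cost improves this to $K(\sqrt R)$. For every rational $R>1$, improving on $K(R)$ or $K(\sqrt R)$ by any constant is NP-hard, even with one client, one server and one task. For two packet streams in an acyclic network, the same lower bounds hold for the exact stationary delay when sizes are drawn independently at each hop.

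## I. Introduction

In collaborative edge computing, devices and servers share links and processors to run service chains. A chain applies a sequence of tasks to each input packet. Requests, intermediate results and responses may differ greatly in size, and they compete for the same links. Their delay depends on both the volume and the composition of the traffic in each queue.

Gallager [2] gave a sufficient optimality condition for minimum-delay routing. Zhang and Yeh [1] extended it to service chains with stage-dependent packet sizes, and obtained global optimality for convex costs of the total load. Their queueing cost is the M/M/1 occupancy $\rho/(1-\rho)$ at utilization $\rho$. This is the right cost when all stages have the same mean size, or under processor sharing (PS) [3].

The cost changes under other disciplines. With FIFO, short packets wait behind long ones. With preemptive priority to the shorter stages (PR), they overtake them. PR is of particular interest because it minimizes the mean delay of a Poisson-exponential queue among disciplines that know a packet's stage but not its realized size [4]. Both costs are non-convex even in the flow variables.

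Routing with unequal packet sizes has a long history. Neuman [5] studied class-dependent routing in backbone networks. Borst [6], Sethuraman and Squillante [7], and Feng et al. [8] analyzed static allocation of heterogeneous jobs, in the setting of parallel servers. Itai [9] showed that two-commodity flows can encode linear programs. Bellare and Rogaway [10] and Brieden [11] proved inapproximability of non-convex optimization over polytopes, for objectives other than queueing delay. To our knowledge, the best achievable approximation ratio was not known for either FIFO or PR.

This paper determines both ratios. Write
$$K(x)=\frac{(1+x)^2}{4x}$$
for the Kantorovich constant.

| Discipline | Worst-case ratio of the strategy of [1] | Polynomial-time threshold, if P ≠ NP |
|---|---|---|
| PS | $1$, by [1] | $1$ |
| FIFO | $K(R)$ | $K(R)$ |
| PR | $R$ | $K(\sqrt R)$ |

*Table I. Static strategies in the flow-level model, with mean sizes within a factor $R$.*

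For example, at $R=100$ the FIFO ratio is about $25.5$ and cannot be improved. The PR ratio can be reduced from $100$ to $3.025$, and no further.

Our contributions are the following:

- We find the exact worst-case loss of the strategy of [1] under the FIFO and PR costs.
- We give a convex cost and a marginal-cost condition that guarantee ratio $K(\sqrt R)$ under PR, for any number of applications and tasks.
- We prove matching NP-hardness for a single one-task application. Unless NP = coNP, this also excludes any efficiently checkable and always attainable sufficient condition with a better guarantee.
- We extend the lower bounds to the exact stationary delay of acyclic networks with two streams and per-hop independent sizes.

Section II defines the model. Section III gives the upper bounds, Section IV the lower bounds, and Section V the extension to exact queueing networks. The longer proofs are in the Appendix.

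## II. Problem Formulation

We use the network model of [1]. The network is a directed graph, and some nodes have a CPU. Application $a$ has an ordered task set $\mathcal T_a$, input rates $r_i(a)$ and a destination $d_a$. A packet that has completed $k$ tasks is in stage $(a,k)$. Its mean size is $L_{(a,k)}>0$, and its next task needs mean work $w_i(a,k)>0$ at node $i$. An application with no tasks is simply a packet stream.

A *strategy* $\boldsymbol\phi$ specifies the fraction $\phi_{ij}(a,k)$ of stage-$(a,k)$ traffic that node $i$ sends to $j$. Here $j=0$ denotes the local CPU. Every packet must eventually be delivered. The induced link rates $f_{ij}(a,k)$ and CPU rates $g_i(a,k)$ satisfy
$$\sum_j f_{ji}(a,k)+g_i(a,k-1)=\sum_j f_{ij}(a,k)+g_i(a,k),\tag{1}$$
with $g_i(a,-1)=r_i(a)$ and $g_i(a,|\mathcal T_a|)=0$. The exception is the final stage at $d_a$, where packets leave the network.

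**Queueing costs.** Consider a link or CPU of capacity $\mu$. List the stages in order of their mean sizes, or mean work, $\ell_1\le\dots\le\ell_J$. We assume $\ell_J/\ell_1\le R$ at every such resource. If stage $j$ has packet rate $\lambda_j$, put
$$\rho_j=\frac{\lambda_j\ell_j}{\mu},\qquad \sigma_q=\sum_{j\le q}\rho_j,\qquad A_q=\sum_{j\le q}\rho_j\ell_j,\qquad \rho=\sigma_J .$$

In the *flow-level model*, the cost of the resource is its mean occupancy under independent Poisson arrivals and exponential sizes. The cost is infinite if $\rho\ge1$. Otherwise,
$$N^{\rm PS}=\frac{\rho}{1-\rho},\qquad N^{\rm FIFO}=\rho+\frac{\big(\sum_j\rho_j/\ell_j\big)\big(\sum_j\rho_j\ell_j\big)}{1-\rho},\tag{2}$$
$$N^{\rm PR}=\sum_{q=1}^J\Big(\frac1{\ell_q}-\frac1{\ell_{q+1}}\Big)\frac{A_q}{1-\sigma_q},\qquad \frac1{\ell_{J+1}}:=0.\tag{3}$$

The FIFO expression is the Pollaczek–Khinchine formula [12]. For (3), the first $q$ stages are unaffected by the others, so their mean unfinished work is $A_q/(1-\sigma_q)$. By memorylessness this equals $\sum_{j\le q}\ell_jN_j$, where $N_j$ is the mean number of stage-$j$ packets. Solving for $\sum_jN_j$ gives (3).

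We often use the case of two stages of sizes $1$ and $R$. If their bit rates are $X$ and $Y$, and the spare capacity is $z=\mu-X-Y>0$, then
$$N^{\rm FIFO}=\frac{X+Y}{\mu}+\frac{(X+Y/R)(X+RY)}{\mu z},\qquad N^{\rm PR}=\Big(1-\frac1R\Big)\frac{X}{\mu-X}+\frac{X/R+Y}{z}.\tag{4}$$
A link carrying a single stage at bit rate $F$ costs $F/(\mu-F)$ under all three disciplines.

For a discipline $\mathsf d$, the problem is
$$\min_{\boldsymbol\phi}\quad D^{\mathsf d}(\boldsymbol\phi)=\sum_{\text{links and CPUs}}N^{\mathsf d}.\tag{5}$$
Denote the optimal value by ${\rm OPT}^{\mathsf d}$, and call the instance *feasible* if it is finite. Dividing (5) by the total input rate gives the mean delay. With M/M/1 costs, the strategies characterized in [1, Theorem 1] minimize $D^{\rm PS}$.

All costs are nondecreasing in every rate, so removing a cycle from the flow of a stage never increases them. A nonnegative cycle-free solution of (1) yields a strategy by normalizing the outgoing rates. We therefore use flows and strategies interchangeably.

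## III. Approximate Optimality Conditions

We compare each non-convex cost with a convex one. For FIFO we use $N^{\rm PS}$. For PR we use
$$\widehat N=\sum_{q=1}^J\Big(\frac1{\ell_q}-\frac1{\ell_{q+1}}\Big)\Big(A_q+\frac{B_q^2}{1-\sigma_q}\Big),\qquad B_q=\sum_{j\le q}\rho_j\sqrt{\ell_j}.\tag{6}$$
This function is nondecreasing in every rate. It is convex on $\{\rho<1\}$, being a nonnegative combination of linear and quadratic-over-linear functions. Related underestimators of fractional terms appear in global optimization [13].

**Lemma 1.** *At every resource with $\rho<1$,*
$$N^{\rm PS}\le N^{\rm FIFO}\le\big[1+(K(R)-1)\rho\big]N^{\rm PS},\tag{7}$$
$$\widehat N\le N^{\rm PR}\le\big[1+(K(\sqrt R)-1)\rho\big]\widehat N,\tag{8}$$
$$N^{\rm PR}\le N^{\rm PS}\le R\,N^{\rm PR}.\tag{9}$$

*Proof.* For $u_j\ge0$ and $v_j\in[a,b]\subset(0,\infty)$, we have
$$\Big(\sum u_j\Big)^2\le\Big(\sum u_jv_j\Big)\Big(\sum u_j/v_j\Big)\le K(b/a)\Big(\sum u_j\Big)^2.\tag{10}$$
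The first inequality is Cauchy–Schwarz. The second is Kantorovich's inequality, obtained by summing $u_j(v_j+ab/v_j)\le u_j(a+b)$ and applying the AM–GM inequality.

Take $u_j=\rho_j$ and $v_j=\ell_j$. Then $N^{\rm FIFO}=\rho+\kappa\rho^2/(1-\rho)$ for some $\kappa\in[1,K(R)]$, which gives (7).

Next take $u_j=\rho_j\sqrt{\ell_j}$ and $v_j=\sqrt{\ell_j}$ for $j\le q$. Then $\sigma_qA_q=\kappa B_q^2$ for some $\kappa\in[1,K(\sqrt R)]$, and
$$A_q+\frac{B_q^2}{1-\sigma_q}=\frac{A_q}{1-\sigma_q}\Big(1-\sigma_q+\frac{\sigma_q}\kappa\Big).$$
The last factor is at most $1$. By convexity of $1/x$, its reciprocal is at most $1+(\kappa-1)\sigma_q$. Summing over $q$ gives (8).

Replacing every denominator $1-\sigma_q$ in (3) by $1-\rho$ gives $N^{\rm PR}\le N^{\rm PS}$. The term $q=J$ alone is at least $N^{\rm PS}/R$. This proves (9). ∎

We first determine how well the strategy of [1] performs.

**Proposition 1.** *Fix $R>1$. Over feasible instances and minimizers $\boldsymbol\phi$ of $D^{\rm PS}$,*
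$$\sup\frac{D^{\rm FIFO}(\boldsymbol\phi)}{{\rm OPT}^{\rm FIFO}}=K(R),\qquad \sup\frac{D^{\rm PR}(\boldsymbol\phi)}{{\rm OPT}^{\rm PR}}=R.$$
*Both suprema are approached on five-node networks in which the minimizing flow is unique.*

*Proof.* The upper bounds follow from (7) and (9). For the lower bounds, take two streams of sizes $1$ and $R$, with sources $s_0,s_1$ and common destination $d$. Each source has access links to two relays $A$ and $B$, and each relay has a link to $d$.

*FIFO.* Give the relay links capacity $1$, the access links capacity $2$, and each stream bit rate $1-\theta$. The function $D^{\rm PS}$ is strictly convex in the two splitting fractions and is symmetric in $A,B$. Its unique minimizer therefore splits both streams evenly. By (4), its FIFO cost is at least $2K(R)(1-\theta)^2/\theta$. Sending the streams through different relays costs at most $2/\theta+2$. Let $\theta\to0$.

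*PR.* Let $0<\theta<\gamma<1/2$. Give $(A,d)$ capacity $1$ and $(B,d)$ capacity $\gamma^2$. Give $(s_0,A)$ and $(s_1,B)$ capacity $4$, and the other access links capacity $2$. The short stream has bit rate $1-\theta$, and the long stream has bit rate $u=\gamma^2-\gamma\theta$.

Send the short stream through $A$ and the long stream through $B$. Both relay links then have marginal PS cost $1/\theta^2$. The used access links have marginal cost at most $4/9$, and the unused ones have marginal cost $1/2$. By convexity, this flow is the unique PS minimizer. Its PR cost is at least $(1-\theta)/\theta$.

Alternatively, send the long stream through $A$ and move bit rate $u$ of the short stream to $B$. By (4), the PR cost is at most
$$4+\frac1u+\frac{1/R+\gamma^2+\gamma}{\theta}.$$
Let $\theta\to0$ and then $\gamma\to0$. ∎

To improve the PR ratio, we change the marginal costs in the condition of [1]. Define
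$$\Gamma^{\rm FIFO}=K(R),\qquad \Gamma^{\rm PR}=K(\sqrt R).$$
Let $\widetilde D$ be the sum over resources of $N^{\rm PS}$ in the FIFO case, and of $\widehat N$ in the PR case. Discard node–stage pairs from which delivery is impossible. Given numbers $\psi_i(a,k)$ with $\psi_{d_a}(a,|\mathcal T_a|)=0$, put
$$\delta_{ij}(a,k)=\begin{cases}\partial\widetilde D/\partial f_{ij}(a,k)+\psi_j(a,k),&j\ne0,\\ \partial\widetilde D/\partial g_i(a,k)+\psi_i(a,k+1),&j=0.\end{cases}$$
Each derivative depends only on the rates at one link or CPU.

**Theorem 1 (Sufficient condition).** *Let $\mathsf d\in\{{\rm FIFO},{\rm PR}\}$, and let $\boldsymbol\phi$ have maximum utilization $\bar\rho<1$. Suppose that, for some $\psi$, every available forwarding or offloading choice satisfies*
$$\delta_{ij}(a,k)\ge\psi_i(a,k),\quad\text{with equality if }\phi_{ij}(a,k)>0.\tag{11}$$
*Then*
$$D^{\mathsf d}(\boldsymbol\phi)\le\big[1+(\Gamma^{\mathsf d}-1)\bar\rho\big]{\rm OPT}^{\mathsf d}\le\Gamma^{\mathsf d}\,{\rm OPT}^{\mathsf d}.$$
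*For a feasible rational instance, a strategy of cost at most $(1+\varepsilon)\Gamma^{\mathsf d}{\rm OPT}^{\mathsf d}$ can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* The first step is the potential argument of [1], [2]. Let $\boldsymbol f$ collect the link and CPU rates of $\boldsymbol\phi$, and let $\boldsymbol f'$ be those of any other strategy. Multiply each inequality in (11) by the corresponding rate in $\boldsymbol f'$, and sum. By (1), the potentials telescope, giving
$$\nabla\widetilde D(\boldsymbol f)\cdot\boldsymbol f'\ge\sum_{i,a}r_i(a)\psi_i(a,0).$$
Equality holds for $\boldsymbol f'=\boldsymbol f$. By convexity, $\boldsymbol f$ minimizes $\widetilde D$. The guarantee now follows from (7) or (8).

For the algorithm, maximize the smallest value of $1-\rho$ by linear programming. On a feasible instance the optimum is at least $2^{-\rm poly}$, so some flow has $\widetilde D\le2^{\rm poly}$. By Lemma 1, every flow of no greater cost has $1-\rho\ge2^{-\rm poly}$ at all resources, for a suitable polynomial.

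On the polytope defined by these bounds, nonnegativity and (1), the function $\widetilde D$ is convex, efficiently approximable and $2^{\rm poly}$-Lipschitz. Its minimum is at least $2^{-\rm poly}$ unless no resource needs to be used. The ellipsoid method [14] therefore minimizes it within a factor $1+\varepsilon$. Remove cycles, normalize, and apply Lemma 1. ∎

For FIFO, condition (11) is the condition of [1] with M/M/1 costs, where $\psi_i(a,k)$ is the marginal cost of traffic at node $i$.

## IV. Matching Lower Bounds

Our main result shows that neither constant in Theorem 1 can be improved.

**Theorem 2.** *Fix a rational $R>1$, a discipline $\mathsf d\in\{{\rm FIFO},{\rm PR}\}$, and $0<\varepsilon<\Gamma^{\mathsf d}-1$. Given an instance of (5) and a rational $T>0$, it is NP-hard to distinguish*
$${\rm OPT}^{\mathsf d}\le T\qquad\text{from}\qquad{\rm OPT}^{\mathsf d}>(\Gamma^{\mathsf d}-\varepsilon)T.$$
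*This holds with one application, one task, one CPU, one node that is both the only source and the destination, and packet sizes $1$ and $R$. In the first case, cost at most $T$ is attained with all utilizations below a constant $\rho^*(R,\varepsilon)<1$.*

The proof is in Appendix B. It uses short requests and long responses. Reversing every link gives the same result for a task that compresses its input.

**Corollary 1.** *Under the assumptions of Theorem 2, no polynomial-time algorithm has ratio $\Gamma^{\mathsf d}-\varepsilon$ unless P = NP. Unless NP = coNP, there is also no polynomial-time test on a strategy and an auxiliary certificate such that*

1. *every feasible instance has an accepted pair of polynomial length, and*
2. *every accepted strategy is within a factor $\Gamma^{\mathsf d}-\varepsilon$ of optimal.*

*Proof.* Feasibility is decidable by linear programming, and the cost of a rational strategy is computable in polynomial time. The first claim follows from Theorem 2.

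For the second, an accepted strategy of cost above $(\Gamma^{\mathsf d}-\varepsilon)T$ certifies that ${\rm OPT}^{\mathsf d}>T$. Every feasible instance in the second case of Theorem 2 would have such a certificate. An NP-complete problem would then lie in coNP. ∎

We now describe the reduction. It creates many nearly saturated links. If the input is satisfiable, each of these links can carry almost exclusively one stage. Otherwise, almost all of them must carry nearly the same mixture of the two stages.

**A hard linear system.** A *unit system* has $n$ *test variables* $x_e$, some *label variables*, and $Q$ equations. Each equation sets a sum of distinct variables equal to $1$. Each test variable occurs in exactly one equation, and no equation contains two test variables. Let $m$ be the total number of occurrences of label variables. The *violation* of an assignment is the sum of the absolute errors in all equations.

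**Lemma 2.** *For rational $p,\beta\in(0,1)$, there are constants $C,\xi>0$ such that the following holds for every fixed $n_0$. Consider unit systems with $n\ge n_0$, $m\le Cn$, $Q\le m+pn$, and between $1$ and $C$ occurrences of each label variable. It is NP-hard to distinguish these cases:*

- *YES: there is a $0/1$ solution with $\sum_ex_e=pn$.*
- *NO: every nonnegative assignment of violation at most $\xi n$ satisfies $\sum_e|x_e-p|\le\beta n$.*

The proof is in Appendix A.

**The network.** As in [9], shared capacity lets one commodity copy the values of the other. Here the links that do the copying must also contribute negligible delay.

Take a system from Lemma 2 with $p\ge1/2$, and rational parameters $0<\theta\le\eta\le\beta$. Put
$$r=m+pn,\qquad b_0=r-Q,\qquad b_1=Rr-m-(1-p)n.$$
Both $b_0$ and $b_1$ are nonnegative.

The client $s$ generates requests of size $1$ at rate $r$. The only CPU is at the server $c$. It has capacity $2r$ and needs mean work $1$ per request. Responses of size $R$ return to $s$.

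A *lane* is a link with its own tail and head nodes. Create the following objects.

- For each test variable, create a *test lane*.
- For each label variable with $k$ occurrences, create *ring lanes* $e_1,\dots,e_{2k}$. Assign its occurrences bijectively to the odd-numbered lanes.
- In each ring, create an *entry node* for every pair $\{e_{2i-1},e_{2i}\}$ and an *exit node* for every pair $\{e_{2i},e_{2i+1}\}$. Indices are cyclic.
- Create a *collector* node for each equation, one *spill* node, and two hubs $v_0,v_1$.

Attach the lanes by *connector* links of capacity $3$, as in Table II. Table III lists all other links.

| Lane | Connectors into its tail, from | Connectors out of its head, to |
|---|---|---|
| Test | $s$ and $c$ | $s$ and the collector of its equation |
| Odd ring | $v_0$ and its entry node | its exit node and the collector of its occurrence |
| Even ring | $v_0$ and its entry node | its exit node and the spill node |

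*Table II. Connectors.*

| Link | Capacity |
|---|---|
| Test lane | $1+\theta$ |
| Ring lane | $1+\eta$ |
| Collector $\to c$; $v_1\to$ entry node; exit node $\to s$ | $1+\eta$ |
| Spill node $\to c$ | $b_0+\eta n$ |
| Bypass $v_1\to s$ | $b_1+\eta n$ |
| Gate $s\to v_0$ | $m+\beta\theta n$ |
| Gate $c\to v_1$ | $m+b_1+\beta\theta n$ |

*Table III. Capacities.*

The rings copy the label variables, and the collectors enforce the equations. The gates force the test lanes to be nearly full. We will take $\theta\ll\eta$ and $n$ large, so that the test lanes determine the optimal delay.

## V. Exact Queueing Networks

The flow-level model treats arrivals at every queue as Poisson. The lower bounds do not depend on this approximation.

Consider the stochastic network with independent Poisson sources, independent random forwarding according to $\boldsymbol\phi$, and an independent exponential size for each packet at each hop. The last assumption is Kleinrock's independence assumption [12]. No assumption is made about internal arrival processes. Let $\overline D^{\mathsf d}(\boldsymbol\phi)$ be the stationary mean number of packets, taken to be infinite if there is no stationary distribution.

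**Theorem 3.** *For $R$, $\mathsf d$ and $\varepsilon$ as in Theorem 2, it is NP-hard to distinguish*
$$\inf_{\boldsymbol\phi}\overline D^{\mathsf d}(\boldsymbol\phi)\le T\qquad\text{from}\qquad\inf_{\boldsymbol\phi}\overline D^{\mathsf d}(\boldsymbol\phi)>(\Gamma^{\mathsf d}-\varepsilon)T,$$
*even for two packet streams of mean sizes $1$ and $R$ in an acyclic network.*

The proof is in Appendix C. We do not claim the upper bounds of Theorem 1 for $\overline D^{\mathsf d}$. Indeed, multiclass FIFO networks with feedback can be unstable even when every utilization is below one [15].

## VI. Conclusion

For static service chain forwarding and offloading in the flow-level model, the approximation threshold is $K(R)$ under FIFO and $K(\sqrt R)$ under preemptive priority, unless P = NP. The strategy of Zhang and Yeh already attains the FIFO threshold. Under priority service its worst-case ratio is $R$, and the convex cost (6) attains the threshold.

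Our hard instances are directed and heavily loaded. Theorem 1 gives a better ratio when the computed strategy has moderate utilization. The exact thresholds at a prescribed moderate load, and in networks with symmetric links, remain open.

## Appendix

### A. Proof of Lemma 2

A Label Cover instance consists of a biregular bipartite graph $(U,V,E)$ without isolated vertices, alphabets $\Sigma$ for $U$ and $\Sigma'$ for $V$, and maps $\pi_{uv}:\Sigma\to\Sigma'$. A labeling satisfies edge $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$.

We use the following theorem [16]–[18]. For every $\zeta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\zeta$ can be satisfied. The degrees and alphabet sizes are constants depending only on $\zeta$, and both alphabets have at least two elements.

Take $\zeta=\beta^2/2$. The test variables will form a $p$-biased long code [19], [20]. Write $p=p_1/p_2$ with positive integers, and let $\Omega=\{1,\dots,p_2\}^{\Sigma}$. For $\omega\in\Omega$, put $S_\omega=\{\alpha:\omega(\alpha)\le p_1\}$. For uniform $\omega$, this set contains each label independently with probability $p$.

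Introduce label variables $y_u(\alpha)$ and $y_v(\tau)$, and $n=|U||\Omega|$ test variables $x_{u,\omega}$. The equations are
$$\sum_\alpha y_u(\alpha)=1,\qquad\sum_\tau y_v(\tau)=1\qquad(u\in U,\ v\in V),\tag{12}$$
$$\sum_{\alpha:\pi_{uv}(\alpha)=\tau}y_u(\alpha)+\sum_{\tau'\ne\tau}y_v(\tau')=1\qquad(uv\in E,\ \tau\in\Sigma'),\tag{13}$$
$$x_{u,\omega}+\sum_{\alpha\notin S_\omega}y_u(\alpha)=1\qquad(u\in U,\ \omega\in\Omega).\tag{14}$$

Bounded degrees and alphabets give the constant $C$. Every equation in (12) and (13) contains a label variable. The $n$ equations (14) contain $(1-p)|\Sigma|n\ge(1-p)n$ label occurrences in total. Hence $Q\le m+pn$. Taking disjoint copies of the Label Cover instance ensures $n\ge n_0$.

**Satisfiable instances.** Let the $y$ variables indicate a labeling that satisfies all edges. Set $x_{u,\omega}=1$ if the label of $u$ belongs to $S_\omega$, and $x_{u,\omega}=0$ otherwise. This solves (12)–(14), and $\sum x_{u,\omega}=pn$.

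**Instances of value at most $\zeta$.** Set
$$\xi=\frac{\beta^2}{2(C+1)|\Omega|},$$
and take a nonnegative assignment of violation at most $\xi n$. Normalize each label vector $y_w$ to a probability vector $\bar y_w$, chosen arbitrarily if $y_w=0$. The distance $\|y_w-\bar y_w\|_1$ equals the error in its equation (12). Each label variable occurs at most $C$ times, so $(x,\bar y)$ has violation at most $(C+1)\xi n$.

Let $P_{uv}$ be the image of $\bar y_u$ under $\pi_{uv}$. The errors in (13) for edge $uv$ sum to $\|P_{uv}-\bar y_v\|_1$. If labels are drawn independently from $\bar y$, this edge is satisfied with probability
$$\langle P_{uv},\bar y_v\rangle\ge\|P_{uv}\|_2^2-\|P_{uv}-\bar y_v\|_1\ge\|\bar y_u\|_2^2-\|P_{uv}-\bar y_v\|_1.$$
Average over the edges. Regularity and $|E|\ge|U|$ give
$$\mathbb E_u\|\bar y_u\|_2^2\le\zeta+(C+1)\xi|\Omega|=\beta^2.$$

For fixed $u$, the random variable $\bar y_u(S_\omega)$ has mean $p$ and variance $p(1-p)\|\bar y_u\|_2^2$. By Cauchy–Schwarz,
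$$\mathbb E_{u,\omega}\,|\bar y_u(S_\omega)-p|\le\beta/2.$$
The error in (14) is $|x_{u,\omega}-\bar y_u(S_\omega)|$, and its average is at most $(C+1)\xi\le\beta/2$. Thus $\sum|x_{u,\omega}-p|\le\beta n$. ∎

### B. Proof of Theorem 2

**Parameters.** Define
$$H(X,Y)=\begin{cases}(X+Y/R)(X+RY)&\text{for FIFO},\\ X/R+Y&\text{for PR},\end{cases}$$
and put
$$h(x)=H(x,1-x),\qquad M=p\sqrt{h(1)}+(1-p)\sqrt{h(0)}.$$

For FIFO, take $p=1/2$. Then $M=1$ and $h(p)/M^2=K(R)$.

For PR, the value $p=\sqrt R/(1+\sqrt R)$ gives $h(p)=1/\sqrt R$ and $M=2/(1+\sqrt R)$. Hence $h(p)/M^2=K(\sqrt R)$.

In either case, continuity lets us fix a rational $p\in[1/2,1)$ with
$$h(p)/M^2>\Gamma^{\mathsf d}-\varepsilon.\tag{15}$$

The remaining constants are chosen in the order $\beta$, $(C,\xi)$, $\eta$, $\theta$, $n_0$. Constants in $O(\cdot)$ depend only on $R,p,C$. The notation $o(1)$ denotes a quantity bounded by a function of $R,p,\beta$ that tends to zero with $\beta$.

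We show that the network of Section IV satisfies
$$\text{YES: }\ {\rm OPT}^{\mathsf d}\le(M^2+o(1))\frac n\theta,\qquad\text{NO: }\ {\rm OPT}^{\mathsf d}\ge(h(p)-o(1))\frac n\theta.\tag{16}$$
Write $X_e$ and $Y_e$ for the request and response bit rates on lane $e$. For a test lane, let $z_e=1+\theta-X_e-Y_e$.

**NO case: path structure.** Take any flow whose loads do not exceed the capacities, and remove cycles from both stages. Requests then decompose into simple $s$–$c$ paths, and responses into simple $c$–$s$ paths. By Tables II and III, these paths have the following forms.

- A request crosses either one test lane, or the gate $s\to v_0$ and one ring lane. It then reaches $c$ through that lane's collector or the spill node.
- A response either crosses one test lane and goes directly to $s$, or crosses the gate $c\to v_1$. After the gate, it takes either the bypass or one ring lane together with that lane's entry and exit nodes.

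The gate capacities give
$$\sum_{\rm test}X_e\ge pn-\beta\theta n,\qquad\sum_{\rm test}Y_e\ge(1-p)n-\beta\theta n.$$
Consequently,
$$\sum_{\rm test}z_e\le(1+2\beta)\theta n.\tag{17}$$
The test lanes have total capacity $(1+\theta)n$, so also
$$\sum_{\rm test}X_e\le pn+2\theta n,\qquad\sum_{\rm test}Y_e\le(1-p)n+2\theta n.$$
Using the bypass capacity and $\theta\le\eta$, we obtain
$$\sum_{\rm ring}X_e\ge m-2\eta n,\qquad\sum_{\rm ring}Y_e\ge m-3\eta n.\tag{18}$$

**NO case: recovering an assignment.** Suppose $t_1,\dots,t_q\le1+\eta$ and $\sum t_i\ge q-\Delta$. Since $|t|=2\max(t,0)-t$,
$$\sum_i|t_i-1|\le2\eta q+\Delta.\tag{19}$$
Apply (19) to the following four families. Each member is at most $1+\eta$ by a capacity constraint.

1. The $2m$ values $X_e+Y_e$ on ring lanes. By (18), we may take $\Delta=5\eta n$.
2. The $m$ values $Y_e+Y_{e'}$ over entry pairs, with $\Delta=3\eta n$.
3. The $m$ values $Y_e+Y_{e'}$ over exit pairs, with $\Delta=3\eta n$.
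4. The $Q$ collector loads. Their sum is at least $r-b_0-\eta n=Q-\eta n$.

Each family therefore has total absolute deviation $O(\eta n)$ from $1$.

Consecutive lanes $e,e'$ of a ring form an entry pair or an exit pair, and
$$|X_e+X_{e'}-1|\le|X_e+Y_e-1|+|X_{e'}+Y_{e'}-1|+|Y_e+Y_{e'}-1|.$$
Call the sum of the left side around a ring its *defect*. The defects of all rings sum to $O(\eta n)$. By telescoping, the request rate on any odd lane differs from that on $e_1$ by at most the defect of its ring.

Give each label variable the value $X_{e_1}$ of its ring, and each test variable the value $X_e$ of its lane. A ring has at most $C$ odd lanes. The violation is thus at most the total collector deviation plus $C$ times the total defect, which is $O(\eta n)$. Choose $\eta\le\beta$ so that this is at most $\xi n$. Lemma 2 gives
$$\sum_{\rm test}|X_e-p|\le\beta n.\tag{20}$$

**NO case: cost.** Call a test lane *good* if $|X_e-p|\le\sqrt\beta$ and $z_e\le\sqrt\beta$. By (17), (20) and $\theta\le\beta$, at least $(1-4\sqrt\beta)n$ test lanes are good.

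On a good lane, $|Y_e-(1-p)|\le3\sqrt\beta$, so $H(X_e,Y_e)\ge h(p)-o(1)$. By (4), the lane costs at least $H(X_e,Y_e)/((1+\theta)z_e)$. For small $\beta$, Cauchy–Schwarz and (17) show that the test lanes alone cost at least
$$\frac{h(p)-o(1)}{1+\theta}\cdot\frac{(1-4\sqrt\beta)^2n^2}{(1+2\beta)\theta n}=(h(p)-o(1))\frac n\theta.\tag{21}$$

**YES case: the flow.** Take a $0/1$ solution with $\sum x_e=pn$. In the ring of a label variable with value $y$, put $(X,Y)=(y,1-y)$ on odd lanes and $(X,Y)=(1-y,y)$ on even lanes. Each entry or exit pair carries response rate $1$. The rings carry total bit rate $m$ of each stage. Send response rate $b_1$ over the bypass.

Let $\gamma=0$ for FIFO and $\gamma=\eta/2$ for PR. On test lanes, set
$$X_e=x_e+\gamma(p-x_e),\qquad z_e=\frac{\theta\sqrt{h(x_e)}}{M},\qquad Y_e=1+\theta-X_e-z_e.\tag{22}$$
The choice of $z_e$ is the classical square-root allocation of spare capacity [12].

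For FIFO, (22) gives $z_e=\theta$ and $Y_e=1-x_e$. For PR, we have $1/R\le h\le1$ on $[0,1]$, so $z_e\le\theta\sqrt R$. Also $1-X_e\ge\gamma(1-p)$. Requiring $\theta\sqrt R\le\gamma(1-p)$ in this case ensures $Y_e\ge0$.

In both cases,
$$\sum_{\rm test}X_e=pn,\qquad\sum_{\rm test}z_e=\theta n,\qquad\sum_{\rm test}Y_e=(1-p)n.$$
Route these rates along the paths listed above. Both demands are met exactly, and the gates carry $m$ and $m+b_1$. Each collector has load at most $1+\eta/2$. The collector loads sum to $Q$, so the spill link carries $b_0$. Every link other than a test lane carries at most one stage.

**YES case: cost.** Under FIFO, each test lane carries one stage and costs $1/\theta$. The test lanes cost $M^2n/\theta$ in total.

Under PR, the first term of (4) is at most $1/(\gamma(1-p))=O(1/\eta)$ on each test lane. Moreover,
$$H(X_e,Y_e)=h(X_e)+\theta-z_e\le h(x_e)+\gamma+\theta\le(1+2R\eta)h(x_e).$$
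The second terms therefore sum to at most
$$(1+2R\eta)\frac M\theta\sum_e\sqrt{h(x_e)}=(1+2R\eta)M^2\frac n\theta.$$

Each connector has load at most $2$, and hence cost at most $2$. The CPU costs $1$. The two gates cost $O(1/(\beta\theta))$. Every remaining link costs $O(1/\eta)$, and there are $O(n)$ links. The total is at most
$$\Big[(1+2R\eta)M^2+O\Big(\frac\theta\eta\Big)+O\Big(\frac1{\beta n}\Big)\Big]\frac n\theta.\tag{23}$$
Choose $\theta$ small enough, and then $n_0$ large enough, that both $O(\cdot)$ terms are at most $\beta$. This proves (16).

By (15), for sufficiently small $\beta$ there is a rational constant $t$ such that $T=tn/\theta$ separates the two cases as required, with strict inequality in the NO case. All parameters depend only on $R$, $\varepsilon$ and the discipline, so the reduction takes polynomial time. In the YES flow, every resource has spare capacity at least a fixed fraction of its capacity. This gives $\rho^*(R,\varepsilon)<1$. ∎

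### C. Proof of Theorem 3

In the network of Section IV, split $s$ and $c$ into nodes $s_{\rm in},s_{\rm out}$ and $c_{\rm in},c_{\rm out}$, which keep the incoming and outgoing links respectively. Remove the CPU. The resulting graph is acyclic.

Send two independent Poisson streams of packet rate $r$. One has mean size $1$ and goes from $s_{\rm out}$ to $c_{\rm in}$. The other has mean size $R$ and goes from $c_{\rm out}$ to $s_{\rm in}$. Their available paths are exactly those in Appendix B.

Each test lane is fed by two connectors, one from each source. By Poisson splitting, these are independent M/M/1 queues. By Burke's theorem [12], their stationary outputs are independent Poisson processes. Hence (4) is the exact mean occupancy of every test lane.

**NO case.** If the network has a stationary distribution, no load exceeds the corresponding capacity. The proof of (21) used only these capacity constraints and the costs of the test lanes. Thus (21) also bounds $\overline D^{\mathsf d}$ from below.

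**YES case, FIFO.** In the flow of Appendix B, every link carries at most one stream. The system is a stable Jackson network [12], so all flow-level costs are exact and (23) applies.

**YES case, PR.** Short packets are never delayed by long packets, so they form a stable Jackson network by themselves. Long packets that cross their gate use only links carrying no other traffic, and form another stable Jackson network. The costs of the test lanes and their incoming connectors are exact, as shown above.

Only the connectors from test lanes to $s_{\rm in}$ remain. Each receives packets at a state-dependent rate of at most $(1+\theta)/R\le2/R$, and serves them at rate $3/R$. By thinning, its queue can be coupled below an M/M/1 queue of utilization $2/3$. Its mean occupancy is therefore at most $2$, which is the bound used in (23).

Starting from the empty state, all queue lengths are thus bounded in probability, uniformly in time. The Markov chain is irreducible on its reachable states, so it has a stationary distribution. Its mean occupancy satisfies (23). The same threshold $T$ separates the two cases. ∎
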